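\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[top=35mm, bottom=25mm, left=30mm, right=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\setlist[enumerate]{label=(\textbf{\alph*}), font=\normalfont\bfseries, leftmargin=0.7cm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
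\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{{\bf Condition-Free Nonsmooth Sampling and Integration via a Hyperbolic Proximal Langevin Algorithm, in Almost-Linear Time on Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider log-concave distributions on $\R^n$ whose potential is a sum of $m$ arbitrary convex functions, each depending on a bounded number of linear forms. Smoothness, Lipschitz continuity and strong convexity are not assumed, and hard constraints are allowed. We introduce hPULA, an inexact proximal Langevin algorithm whose proximal term is a hyperbolic entropy. It reaches relative entropy $\eps$ per coordinate in $O(\eps^{-4}\log^7(2m/\eps))$ steps from a cold start. This bound contains no condition number, even inside a logarithm. Each step is a convex program with the same $n$ variables and the same linear forms as the potential. As a consequence, convex pairwise-difference models on arbitrary graphs can be sampled to this accuracy in almost-linear time, and their log-normalizing constants can be computed within $\eps n$. This covers anisotropic total variation denoising posteriors with polynomially large weights, and gives an $\exp(\eps n)$-approximation of the number of linear extensions of a poset. For general polytopes, we approximate the volume within a factor $\exp(\eps n)$ in the current time of linear programming.
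\end{abstract}

\section{Introduction}\label{sec:intro}
A log-concave posterior can be summarized by its mode or explored by sampling. Only sampling quantifies uncertainty, but the mode is much cheaper to compute. For anisotropic total variation denoising, for instance, the mode is the solution of a network flow problem. It can be found in almost-linear time, with only logarithmic dependence on the regularization weights \cite{Chen}. The available guarantees for Markov chain Monte Carlo (MCMC) on the same model lose a polynomial factor in the dimension or in the weights.

Proximal Langevin methods try to narrow this gap by using an optimization routine inside the chain \cite{Pereyra,DMP}. The inexact proximal unadjusted Langevin algorithm (iPULA) of Ghaderi, Kabgani, Moreau and Ahookhosh \cite{GKMA} passes the \emph{whole} composite potential to an inner solver at each step. One such step costs about as much as computing a mode, so the approach is attractive only if very few steps are needed. This paper shows that, after a change of the proximal term, polylogarithmically many steps suffice.

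\subsection{Related work: Proximal samplers, conditioning and key question}\label{sec:related}
We consider targets $\pi=\exp(-\U)/Z$ on $\R^n$ with
\begin{equation}\label{eq:model}
\U(x)=\inner{c}{x}+\sum_{e=1}^m f_e(A_ex),
\end{equation}
where each $f_e$ is convex and each $A_e$ has at most $k$ rows. The case $k=1$ contains generalized linear models, the lasso, anisotropic total variation, deblurring and uniform distributions on polytopes. Isotropic total variation of images has $k=2$. Three lines of work are closest to ours.
\begin{itemize}[leftmargin=*]
\item {\bf Proximal and projected Langevin methods.} Their convex-analytic theory goes back to \cite{Bernton,DMM,SR}, and inexact proximal points are treated in \cite{EKS,GKMA}. Lehec \cite{Lehec} measures the error per coordinate, as we do. He obtains $\mathcal W_2^2\le\eps n$ in $\widetilde O(C_{\rm LS}^3\eps^{-2}\max\{n/r^2,L^2/n\})$ steps, where $C_{\rm LS}$, $r$ and $L$ are a log-Sobolev constant, an inradius and a Lipschitz constant. Recent bounds for composite targets \cite{LiuChewi,XinZhang} also depend polynomially on condition parameters. Subpolynomial query complexity is known for smooth, well-conditioned potentials \cite{OpenAI}.
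\item {\bf Interior-point samplers.} These avoid polynomial dependence on conditioning and are accurate in total variation distance, but they need polynomially many iterations \cite{KN}. The algorithm of Gu, Shi, Tian and Yang \cite{GSTY} uses $\widetilde O(m)$ iterations for a polytope with $m$ facets, and time about $n^{3.38}$ when $m=O(n)$.
\item {\bf Integration by optimization.} A few convex programs can give a rough value of $Z$. Barvinok and Rudelson \cite{BR} obtain the volume of a polytope within a factor $\exp(O(m-n))$ from its analytic center. The graph entropy of Kahn and Kim \cite{KK} gives the number of linear extensions of a poset within $\exp(O(n))$. The constants in these exponents are fixed. Accurate counting relies on MCMC, and the chain of \cite{BD} takes $O(n^3\log n)$ steps per sample.
\end{itemize}

{\bf Limitations of the Euclidean proximal step.} An implicit step does not by itself remove ill-conditioning. Take a Gaussian target with $n/2$ variances equal to $1$ and $n/2$ equal to $1/\kappa$. After $K$ exact iPULA steps of size $\eta$ from a fixed point, every variance of the iterate lies in $[2\eta,2K\eta]$. Bounded relative entropy per coordinate therefore requires $K=\Omega(\kappa)$. A Gaussian can be preconditioned by its Hessian, but the potential \eqref{eq:model} need not have one, and its mode can be far from the bulk of $\pi$. This leads to the question:

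``{\it Can every posterior of the form \eqref{eq:model} be sampled and integrated, with arbitrarily small error per coordinate, at essentially the cost of optimizing over it?}''

\subsection{Contribution}
For bounded $k$ the answer is yes, with the error measured by $\KL(\cdot\,\|\,\pi)/n$.
\begin{itemize}[leftmargin=*]
\item ({\bf A condition-free iteration bound.}) The hyperbolic proximal unadjusted Langevin algorithm (hPULA) returns $\hat x$ with $\KL(\Law(\hat x)\,\|\,\pi)\le\eps n$ after
\[
O\bigl(k^3\eps^{-4}\log^7(2km/\eps)\bigr)
\]
convex programs of the form \eqref{eq:model} with the same matrices $A_e$ (Theorem~\ref{thm:main}). The implied constant is universal, and the only hypotheses are convexity and $0<Z<\infty$.
\item ({\bf Almost-linear time on graphs.}) Suppose that each term depends on one coordinate or one difference of coordinates, and that the data are polynomially bounded. Then sampling to this accuracy, and computing $\log Z$ within $\eps n$, take time $m^{1+o(1)}\eps^{-O(1)}$. For arbitrary linear forms, $m^{1+o(1)}$ is replaced by $\widetilde O(m^{2.38})$ (Theorems~\ref{thm:time} and~\ref{thm:logZ}). To our knowledge, these running times are new even for linear extensions and for polytope volumes.
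\end{itemize}

The proof has two parts. A rounding procedure finds coordinates in which Gaussian noise fits inside the target, while the target has radius $\widetilde O(n)$ in the $\ell_1$ norm. A quadratic proximal term would need radius $\widetilde O(\sqrt n)$ in the $\ell_2$ norm, which the rounding does not supply. We then show that the $\ell_1$ bound suffices if the proximal term is a hyperbolic entropy, even though the noise keeps a constant covariance.

Several tools are borrowed. The free-energy analysis of Langevin schemes comes from \cite{Bernton,DMM}. Ahn and Chewi \cite{AC} use a Bregman transport cost, together with an exactly simulated mirror diffusion. The hyperbolic entropy is due to Ghai, Hazan and Singer \cite{GHS}, and Bregman proximal Langevin schemes were proposed by Lau and Liu \cite{LauLiu}. Our rounding uses the exchangeability argument for uniform row sampling of Cohen et al.\ \cite{CLMMPS}.

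\section{Preliminaries and notation}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean or operator norm and $\Law(x)$ for the law of $x$. Laws are identified with their densities. A \emph{$\delta$-minimizer} is a point whose objective value is within $\delta$ of the infimum. Approximate minimizers may be chosen by any measurable, possibly randomized, rule that does not use future random draws.

The symbol $H$ denotes differential entropy, or Shannon entropy for a discrete variable. The relative entropy
\[
\KL(\mu\,\|\,\pi)=\E_\mu\U-H(\mu)+\log Z
\]
is convex in $\mu$. For every event $\mathcal S$, data processing gives
\begin{equation}\label{eq:event}
\mu(\mathcal S)\log(1/\pi(\mathcal S))\le\KL(\mu\,\|\,\pi)+\log2 .
\end{equation}
If $J$ takes values in $\{1,2,\dots\}$ and $\E J=1+u$, then
\begin{equation}\label{eq:discrete}
H(Y)-H(J)\le H(Y\mid J)\le H(Y),\qquad H(J)\le\log(1+u)+u\log(1+1/u)\le2\sqrt u .
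\end{equation}
The bound on $H(J)$ holds because the geometric law maximizes entropy for a given mean and $\log(1+z)\le\sqrt z$.

\begin{fact}[\textbf{Brenier maps}]\label{fact:brenier}\cite{Brenier,McCann}
Let $\rho,\nu$ be probability densities with finite second moments. There is a convex function $\varphi$ whose gradient pushes $\rho$ to $\nu$. Moreover, $\rho(z)=\nu(\nabla\varphi(z))\det\nabla^2\varphi(z)$ for $\rho$-almost every $z$, where $\nabla^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian.
\end{fact}

\section{Problem setup and rounding}\label{sec:setup}
\begin{assumption}[\textbf{Baseline assumptions}]\label{ass:base}
The potential $\U$ has the form \eqref{eq:model}, and
\begin{enumerate}
\item $A_e\in\R^{k_e\times n}$ with $k_e\le k$, and $f_e:\R^{k_e}\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex;
\item $0<Z:=\int\exp(-\U)<\infty$;
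\item each $A_e$ has full row rank, and no $f_e$ is finite and affine on a whole line.
\end{enumerate}
\end{assumption}
Part (c) is only a normalization. One restricts $f_e$ to the range of $A_e$, factors out the directions along which it is affine, and moves the linear part into $c$ \cite[Theorem~8.8]{Rock}. Part (b) forces the $A_e$ to have no common nonzero null vector, so $n\le km$.

By a \emph{separable program} we mean the minimization over $x\in\R^n$ of $\inner{c'}{x}+\sum_eg_e(A_ex)$, with convex $g_e$ and the same matrices $A_e$.

An integrable log-concave function with positive integral decays exponentially. Thus $\U$ grows at least linearly and has a minimizer $x^\star$. Put $\U^\star=\U(x^\star)$ and
\[
V(x):=1+(\U(x)-\U^\star)/n .
\]
Since $\U((x+x^\star)/2)-\U^\star\le(\U(x)-\U^\star)/2$, a change of variables gives $\E_\pi\exp((\U-\U^\star)/2)\le2^n$. Jensen's inequality yields $\E_\pi\exp((V-1)/2)\le2$, and hence
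\begin{equation}\label{eq:V}
\E_\pi V\le3,\qquad \E_\pi V^2\le8 .
\end{equation}
We fix a $\frac12$-minimizer $x^\circ$ of $\U$.

\subsection{Barrier programs and local widths}
For a square matrix $S_e$ of order $k_e$, and for $S=(S_e)_{e\le m}$, define
\[
\phi_e(z,S_e):=\sup_{\norm u\le1}\frac{f_e(z+S_eu)+f_e(z-S_eu)}2,\qquad
\Phi(x,S):=\inner cx+\sum_e\phi_e(A_ex,S_e).
\]
The function $\phi_e$ is jointly convex, is at least $f_e(z)$, and depends on $S_e$ only through $S_eS_e^\top$. For a nonempty set $E\subseteq\{1,\dots,m\}$, consider
\begin{equation}\label{eq:barrier}
\text{minimize}\quad \Phi(x,S)-\frac{n}{k|E|}\sum_{e\in E}\log\det S_e,\qquad S_e\succ0\ \ (e\in E),\quad S_e=0\ \ (e\notin E).
\end{equation}
Minimizing over each $S_e$ first turns this into a separable program. For a polytope and $E=\{1,\dots,m\}$, it is the analytic center problem and $S_e$ is the slack of facet $e$.

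The infimum in \eqref{eq:barrier} is finite. An interior point of $\dom\U$ with small $S_e$ is feasible. By (c), the conjugate $f_e^*$ is finite on an open set \cite[Corollary~13.4.2]{Rock}, so $f_e$ dominates an affine function plus a positive multiple of the norm. Hence $\Phi(x,S)\ge c_0\sum_e\norm{S_e}-C_0(1+\norm x)$ for some $c_0,C_0>0$. Together with $\Phi(x,S)\ge\U(x)$, this shows that $\Phi$ grows at least linearly in $(x,S)$.

\begin{lemma}[\textbf{Widths control the potential}]\label{lem:width}
Let $(z,S)$ be a $\frac1{4km}$-minimizer of \eqref{eq:barrier}. Then $\Phi(z,S)\le\U^\star+3n$, and
\begin{equation}\label{eq:width}
\frac1{|E|}\sum_{e\in E}\norm{S_e^{-1}A_e(x-x^\circ)}\le14k\,V(x)\qquad\forall x\in\dom\U .
\end{equation}
\end{lemma}
\begin{proof}
Put $\lambda=1/(4k|E|)$. The coefficient in \eqref{eq:barrier} equals $4\lambda n$, and the tolerance is at most $\lambda n$. Take $x',x''\in\dom\U$ and set $z'=(x'+x'')/2$. For $e\in E$, let $v_e=A_e(x'-x'')/2$ and $r_e=\norm{S_e^{-1}v_e}$. Choose a unit vector $u_e$ with $u_e^\top S_e^{-1}v_e=r_e$, and let $S_e'=v_eu_e^\top$. Put $S'_e=0$ for $e\notin E$. Then $\Phi(z',S')\le(\U(x')+\U(x''))/2$, and for $e\in E$,
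\[
\det\bigl((1-\lambda)S_e+\lambda S_e'\bigr)=(1-\lambda)^{k_e}\Bigl(1+\frac{\lambda r_e}{1-\lambda}\Bigr)\det S_e\ge\exp(-2\lambda k)(1+\lambda r_e)\det S_e .
\]
A matrix $P$ with positive determinant can be replaced by $(PP^\top)^{1/2}$ without changing the objective. We may therefore compare $(z,S)$ with $(1-\lambda)(z,S)+\lambda(z',S')$. Using the convexity of $\Phi$ and dividing by $\lambda$, we get
\begin{equation}\label{eq:compare}
\Phi(z,S)+4n\sum_{e\in E}\log(1+\lambda r_e)\le\frac{\U(x')+\U(x'')}2+3n .
\end{equation}
The choice $x'=x''=x^\star$ proves the first claim.

Now choose $x''=x^\circ$ and $x'=x^\circ+(x-x^\circ)/V(x)$. By convexity, $\U(x')\le\U^\star+\frac12+n$, so the right side of \eqref{eq:compare} is at most $\U^\star+4n$. Since $\Phi\ge\U^\star$,
\[
\log\Bigl(1+\lambda\sum_{e\in E}r_e\Bigr)\le\sum_{e\in E}\log(1+\lambda r_e)\le1 .
\]
Thus $\sum_{e\in E}r_e\le7k|E|$. As $v_e=A_e(x-x^\circ)/(2V(x))$, this is \eqref{eq:width}.
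\end{proof}

\subsection{Rounding by repeated halving}
A metric that uses all $m$ widths with unit weight is too stiff when many terms are redundant. The next procedure keeps $8n$ random terms, discards the terms that these already control, and repeats on the rest.

\begin{algorithm}[H]
\caption{Rounding with $T$ rounds}\label{alg:round}
\begin{algorithmic}[1]
\State \textbf{Initialization} $E_1=\{1,\dots,m\}$;
\For{$t=1,\dots,T$}
\State If $E_t=\emptyset$, set $(x^t,S^t)=(x^\circ,0)$ and $E_{t+1}=\emptyset$, and skip the rest of this round;
\State Compute a $\frac1{4km}$-minimizer $(x^t,S^t)$ of \eqref{eq:barrier} for $E_t$, and set $C_e^t=(S_e^t)^{-1}A_e$ for $e\in E_t$;
\State If $t=1$, let $B$ consist of the rows of $C_1^1/m,\dots,C_m^1/m$;
\State Draw $8n$ independent uniform indices $e\in E_t$, and for each append the rows of $C_e^t$ to $B$;
\State Draw independent $g_1,\dots,g_{24T}\sim\mathcal N(0,(B^\top B)^{-1})$;
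\State Set $E_{t+1}=\{e\in E_t:\ \frac1{24T}\sum_i\norm{C_e^tg_i}^2>4\}$;
\EndFor
\State \textbf{Output} $B$, $\ \bar x=\frac1T\sum_tx^t$, and the function $N(d)=T\max_e\min_{t\le T:\,e\in E_t}\norm{C_e^td}$.
\end{algorithmic}
\end{algorithm}

The matrix $B$ has full column rank, and $N$ is even and positively homogeneous. Each row of $B$ lies in the row space of a single $A_e$. A draw from $\mathcal N(0,(B^\top B)^{-1})$ is the minimizer of $\norm{Bx-\xi}^2$ for a standard Gaussian vector $\xi$, so it is one separable least-squares program.

\begin{proposition}[\textbf{Rounding guarantees}]\label{prop:round}
Under Assumption~\ref{ass:base}, the output of Algorithm~\ref{alg:round} has the following properties.
\begin{enumerate}
\item If $N(d)\le1$, then $\frac12\bigl(\U(\bar x+d)+\U(\bar x-d)\bigr)\le\U^\star+3n$.
\item For each fixed $x\in\dom\U$,
\[
\norm{B(x-x^\circ)}_\infty\le14km\,V(x),\qquad \E\norm{B(x-x^\circ)}_1\le126\,k^{3/2}Tn\,V(x).
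\]
\item We have $N(d)\le Tm\norm{Bd}$ for all $d$. If $g\sim\mathcal N(0,(B^\top B)^{-1})$ is a fresh draw, then, over all the randomness, $\PP\bigl(N(g)>6T^{3/2}\bigr)\le5m2^{-T}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) For each $e$ there are a round $t$ and a vector $u$ with $\norm u\le1$ and $TA_ed=S_e^tu$. By convexity,
\[
f_e(A_e(\bar x\pm d))\le\frac1T\Bigl(f_e(A_ex^t\pm S_e^tu)+\sum_{s\ne t}f_e(A_ex^s)\Bigr).
\]
The average over the two signs is at most $\frac1T\sum_s\phi_e(A_ex^s,S_e^s)$. Sum over $e$, add $\inner c{\bar x}$, and use $\Phi(x^s,S^s)\le\U^\star+3n$.

(b) The first bound follows from \eqref{eq:width}. By the same inequality, the initial rows contribute at most $14k^{3/2}V(x)$ to the $\ell_1$ norm. Each of the at most $8nT$ sampled blocks contributes at most this amount in conditional expectation.

(c) The first claim holds because $B$ contains the rows of every $C_e^1/m$. For the second, fix a round with $E_t\neq\emptyset$, condition on the history before the indices are drawn, and omit the superscript $t$. Let $e_1,\dots,e_{8n}$ be these indices and let $e_0$ be one more independent uniform index. Let $M$ be the matrix $B^\top B$ at the end of the round, and put
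\[
P_e=C_eM^{-1}C_e^\top,\qquad M_+=M+C_{e_0}^\top C_{e_0}.
\]
The $8n+1$ numbers $\tr(C_{e_i}M_+^{-1}C_{e_i}^\top)$ are exchangeable, and their sum is at most $n$. By the Woodbury identity, the one with $i=0$ equals $\tr(P_{e_0}(I+P_{e_0})^{-1})\ge\tr P_{e_0}/(1+\tr P_{e_0})$. Markov's inequality gives $\PP(\tr P_{e_0}>1)\le1/4$. The variable $\norm{C_eg_i}^2$ has conditional mean $\tr P_e$, so an index with $\tr P_e\le1$ survives the round with probability at most $1/4$. Hence $\E|E_{t+1}|\le|E_t|/2$, and $\PP(E_{T+1}\ne\emptyset)\le m2^{-T}$.

The second moment of $\norm{C_eg_i}^2$ is at most $3(\tr P_e)^2$. Independent nonnegative variables satisfy
\[
\PP\Bigl(\sum_iX_i\le\sum_i\E X_i-a\Bigr)\le\exp\Bigl(-\frac{a^2}{2\sum_i\E X_i^2}\Bigr),
\]
as follows from $\exp(-z)\le1-z+z^2/2$ for $z\ge0$. Thus an index with $\tr P_e>8$ is discarded in a given round with probability at most $\exp(-T)$. The probability that this ever happens is at most $mT\exp(-T)\le2m2^{-T}$.

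Outside these two events, every $e$ is discarded in some round $t$ with $\tr P_e\le8$. Later rounds only increase $B^\top B$, so the centered Gaussian vector $C_e^tg$ has total variance at most $8$. Jensen's inequality gives $\E\exp(\norm{C_e^tg}^2/32)\le\sqrt2$. Therefore $\norm{C_e^tg}^2\le32T$ for all $e$, except with probability $\sqrt2m\exp(-T)$. Adding the three probabilities proves the claim.
\end{proof}

\section{Hyperbolic proximal unadjusted Langevin algorithm}\label{sec:hpula}
Define
\[
\omega(s)=\sqrt{1+s^2}-1,\qquad h(s)=s\arsinh s-\omega(s).
\]
Then $h'=\arsinh$, $h''=1/(1+\omega)$, $|h'''|\le1$ and $0<\omega''\le1$. The function $h$ is quadratic near zero and grows like $|s|\log|s|$. For a matrix $W$ of full column rank with rows $w_j^\top$, set
\[
\psi(x)=\sum_jh\bigl(w_j^\top(x-x^\circ)\bigr),\qquad D(x,y)=\psi(x)-\psi(y)-\inner{\nabla\psi(y)}{x-y}.
\]
Given an integer $K\ge1$ and $\eta=1/(8K)$, we study the chain started at $y_0=x^\circ$ and defined by
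\begin{equation}\label{eq:chain}
p_i=\text{an }\tfrac{\eta^3}2\text{-minimizer of }\ \U+\tfrac1\eta D(\cdot,y_{i-1}),\qquad y_i=p_i+\sqrt{2\eta}\,\xi_i ,
\end{equation}
with independent $\xi_i\sim\mathcal N(0,(W^\top W)^{-1})$. For $W=I$ and $h(s)=s^2/2$, this would be iPULA with step-size equal to the Moreau parameter. Let $q_1,\dots,q_K$ be the probability weights proportional to $(1-4\eta)^{i-1}$.

\begin{algorithm}[H]
\caption{hPULA (Hyperbolic Proximal Unadjusted Langevin Algorithm)}\label{alg:hpula}
\begin{algorithmic}[1]
\State \textbf{Initialization} $\eps\in(0,1]$, $\ T=\lceil4\log_2(km/\eps)\rceil+19$, $\ R=10^5k^{3/2}T^2/\eps$, $\ K=\lceil10^4R^2T^3/\eps^2\rceil$;
\State Run Algorithm~\ref{alg:round}, and set $W=B/R$, $\ \eta=1/(8K)$ and $N_0=6T^{3/2}$;
\State Draw $i\in\{1,\dots,K\}$ with probabilities $q_i$, and run \eqref{eq:chain} for $i$ steps;
\State Set $J=\max\{1,\lceil N(\xi_i)/(RN_0)\rceil\}$ and $\theta=\sqrt{2\eta}\,RN_0J$;
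\State \textbf{Output} $\hat x=(y_i+\theta\bar x)/(1+\theta)$.
\end{algorithmic}
\end{algorithm}

With $W=B/R$, each proximal step is a separable program. The final contraction toward $\bar x$ restores feasibility at a small cost in entropy.

In the next three lemmas and in the proof of Theorem~\ref{thm:free}, we use affine coordinates in which $x^\circ=0$ and $W^\top W=I$. This is harmless, since such a change shifts all entropies and $\log Z$ by the same constant. In these coordinates $\norm{w_j}\le1$, $\sum_j\norm{w_j}^2=n$, and
\begin{equation}\label{eq:D}
D(x,y)=\psi(x)+\Omega(y)-\inner x{\nabla\psi(y)},\qquad\Omega(y):=\sum_j\omega(w_j^\top y).
\end{equation}
The errors in the analysis will involve $\Omega$. We first show that $D$ controls it.

\begin{lemma}[\textbf{Self-bounding inequality}]\label{lem:self}
For all $x,y\in\R^n$, we have $\Omega(y)\le2D(x,y)+2\norm{Wx}_1$.
\end{lemma}
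\begin{proof}
By \eqref{eq:D}, $2D(x,y)-D(2x,y)=\Omega(y)+2\psi(x)-\psi(2x)$. Now use $D(2x,y)\ge0$ and
\[
h(2a)-2h(a)=2\int_0^{|a|}(\arsinh2s-\arsinh s)\,ds\le2|a|\log2 .\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Inexact proximal step}]\label{lem:prox}
Let $p$ be an $\eta^3/2$-minimizer of $\U+\eta^{-1}D(\cdot,y)$. Then, for every $x$,
\begin{equation}\label{eq:prox}
\eta\,\U(p)+D(x,p)\le\eta\,\U(x)+D(x,y)+\eta^2\bigl(2+\Omega(p)+\norm{Wx}_1\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The exact minimizer $p^\star$ satisfies $\nabla\psi(y)-\nabla\psi(p^\star)\in\eta\,\partial\U(p^\star)$. This gives
\[
\eta\,\U(p^\star)+D(p^\star,y)+D(x,p^\star)\le\eta\,\U(x)+D(x,y).
\]
By the near-optimality of $p$, it follows that
\[
D(p,p^\star)\le\eta^4/2,\qquad \eta\,\U(p)+D(x,p^\star)\le\eta\,\U(x)+D(x,y)+\eta^4/2 .
\]
Write $w_j^\top p=\sinh a_j$ and $w_j^\top p^\star=\sinh a_j^\star$. Since $h$ is convex with $h''\le1$, we have $\norm{a-a^\star}^2\le2D(p,p^\star)\le\eta^4$. By \eqref{eq:D} and the convexity of $\cosh$,
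\[
D(x,p)-D(x,p^\star)=\sum_j\bigl(\cosh a_j-\cosh a_j^\star\bigr)-\inner{Wx}{a-a^\star}\le\inner{Wp-Wx}{a-a^\star}.
\]
Finally, $s^2=\omega(s)^2+2\omega(s)$ implies $\norm{Wp}\le1+\Omega(p)$. The last inner product is therefore at most $\eta^2(1+\Omega(p)+\norm{Wx}_1)$, which proves \eqref{eq:prox}.
\end{proof}

Fix a bounded probability density $\nu$ with compact support. Define
\[
\Xi=\E_{X\sim\nu}\norm{WX}_1,\qquad \D(\mu)=\inf\{\E D(X,Y):\ X\sim\nu,\ Y\sim\mu\}.
\]
The next lemma is the central estimate. The noise has constant covariance, so it does not match the geometry of $\psi$. The lemma bounds the cost of this mismatch by quantities of linear growth.

\begin{lemma}[\textbf{Noise step}]\label{lem:heat}
Let $P$ have a finite first moment, let $\xi\sim\mathcal N(0,I)$ be independent of $P$, and let $\mu_t=\Law(P+\sqrt{2t}\,\xi)$. Then
\begin{equation}\label{eq:heat}
\D(\mu_\eta)\le\D(\mu_0)+\eta\bigl(H(\mu_\eta)-H(\nu)+\Xi+\E_{\mu_\eta}\Omega\bigr).
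\end{equation}
\end{lemma}
\begin{proof}
Fix $t\in(0,\eta]$. The density $\mu_t$ is positive and bounded and has a finite first moment, so its entropy is finite. The function $\psi$ is superlinear with positive definite Hessian. Hence $\nabla\psi$ is a diffeomorphism of $\R^n$, and it grows logarithmically. Let $\varphi$ be given by Fact~\ref{fact:brenier} for the image of $\mu_t$ under $\nabla\psi$ and the target $\nu$. The source has full support and $\nu$ has compact support, so $\varphi$ is finite and Lipschitz. Put
\[
u=\varphi\circ\nabla\psi,\qquad \Theta=\nabla\varphi\circ\nabla\psi,\qquad \Sigma=\nabla^2\varphi\circ\nabla\psi,\qquad Q=\nabla^2\psi .
\]
Then $\Theta$ pushes $\mu_t$ to $\nu$, and almost everywhere
\begin{equation}\label{eq:MA}
\mu_t(y)=\nu(\Theta(y))\det\Sigma(y)\det Q(y).
\end{equation}

By \eqref{eq:D} and the Fenchel--Young inequality,
\[
\D(\mu_s)\ge\E_\nu(\psi-\varphi^*)+\E_{\mu_s}(\Omega-u)\qquad\forall s\ge0 .
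\]
Equality holds at $s=t$, through the coupling $X=\Theta(Y)$; this coupling also shows that $\varphi^*$ is $\nu$-integrable. Since $\partial_s\mu_s=\Delta\mu_s$ and $\Omega-u$ is Lipschitz,
\begin{equation}\label{eq:dini}
\limsup_{s\uparrow t}\frac{\D(\mu_t)-\D(\mu_s)}{t-s}\le\int(\Omega-u)\,\Delta\mu_t .
\end{equation}

We bound the two terms on the right. First, $\Delta\Omega=\sum_j\norm{w_j}^2\omega''(w_j^\top y)\le n$, so $\int\Omega\,\Delta\mu_t\le n$. Second, if $\varphi$ were smooth, the chain rule would give
\[
\Delta u=\tr(Q\Sigma Q)+\sum_j\norm{w_j}^2h'''(w_j^\top y)\,w_j^\top\Theta\ \ge\ \tr(Q\Sigma Q)-\norm{W\Theta}_1 .
\]
Apply this to mollifications of $\varphi$ and integrate against $\mu_t$. The mollifications converge uniformly. Their gradients converge boundedly almost everywhere. Their Hessians are positive semidefinite and converge almost everywhere to $\nabla^2\varphi$. Integration by parts and Fatou's lemma therefore yield
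\[
\int u\,\Delta\mu_t\ge\E_{\mu_t}\tr(Q\Sigma Q)-\Xi .
\]
A positive definite matrix $M$ of order $n$ satisfies $\tr M\ge n+\log\det M$. With \eqref{eq:MA}, this gives
\[
\E_{\mu_t}\tr(Q\Sigma Q)\ge n+H(\nu)-H(\mu_t)+\E_{\mu_t}\log\det Q .
\]
The matrix $Q=W^\top\diag(h''(w_j^\top y))W$ is a compression of a diagonal matrix with entries in $(0,1]$. By eigenvalue interlacing,
\[
\log\det Q\ge\sum_j\log h''(w_j^\top y)=-\sum_j\log\bigl(1+\omega(w_j^\top y)\bigr)\ge-\Omega(y).
\]

Thus the right side of \eqref{eq:dini} is at most $H(\mu_t)-H(\nu)+\Xi+\E_{\mu_t}\Omega$. This bound is nondecreasing in $t$, because entropy increases along the heat flow and $\Omega$ is convex. The function $t\mapsto\D(\mu_t)$ is continuous on $[0,\eta]$, because $D(x,\cdot)$ is Lipschitz uniformly over the support of $\nu$. Integrating the bound on its left derivative proves \eqref{eq:heat}.
\end{proof}

Combining the two steps gives a bound that uses neither the rounding nor the composite form of $\U$.

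\begin{theorem}[\textbf{Free-energy bound}]\label{thm:free}
Let $\U$ be lower semicontinuous and convex with $0<Z<\infty$, let $x^\circ\in\dom\U$, and let $W$ have full column rank. Then the chain \eqref{eq:chain} satisfies
\[
\sum_{i=1}^Kq_i\bigl(\E\,\U(p_i)-H(y_i)+\log Z\bigr)\le\E_{X\sim\pi}\bigl[6\norm{W(X-x^\circ)}_1+16\,\psi(X)\bigr]+2\eta .
\]
\end{theorem}
\begin{proof}
Taking $x=0$ in \eqref{eq:prox} gives $\eta\,\U(p_i)+(1-\eta^2)\Omega(p_i)\le\eta\,\U(0)+\Omega(y_{i-1})+2\eta^2$. Since $\Omega$ has linear growth and $\U$ is bounded below, induction shows that $p_i$, $y_i$ and $\U(p_i)$ are integrable.

Let $\nu$ be $\pi$ conditioned on a large ball $\mathcal B$. Set
\[
\mathcal F=\E_\nu\U-H(\nu)=-\log Z-\log\pi(\mathcal B),\qquad \mathcal F_i=\E\,\U(p_i)-H(y_i),\qquad \D_i=\D(\Law(y_i)).
\]
Integrate \eqref{eq:prox} over a coupling of $X\sim\nu$ with $y_{i-1}$, and take the infimum over couplings. Then add \eqref{eq:heat} with $P=p_i$. Since $\E\Omega(p_i)\le\E\Omega(y_i)$ and $\eta\le1$, we obtain
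\[
\D_i\le\D_{i-1}-\eta(\mathcal F_i-\mathcal F)+2\eta^2+2\eta\,\Xi+2\eta\,\E\Omega(y_i).
\]
Lemma~\ref{lem:self} gives $\E\Omega(y_i)\le2\D_i+2\Xi$, and hence
\[
(1-4\eta)\D_i\le\D_{i-1}-\eta\bigl(\mathcal F_i-\mathcal F-6\,\Xi-2\eta\bigr).
\]
Multiply by $(1-4\eta)^{i-1}$ and sum over $i$. We have $\D_K\ge0$, $\D_0=\E_\nu\psi$, and $\sum_i\eta(1-4\eta)^{i-1}\ge K\eta(1-4K\eta)=1/16$. Therefore
\[
\sum_iq_i\mathcal F_i\le\mathcal F+6\,\Xi+16\,\E_\nu\psi+2\eta .
\]
Let $\mathcal B$ increase to $\R^n$.
\end{proof}

Up to a logarithm, the right side is a first moment, and Proposition~\ref{prop:round} controls exactly this quantity. We can now prove the main result.

\begin{theorem}[\textbf{Condition-free sampling}]\label{thm:main}
Suppose Assumption~\ref{ass:base} holds and $\eps\in(0,1]$. The output of Algorithm~\ref{alg:hpula} satisfies
\[
\KL\bigl(\Law(\hat x)\,\|\,\pi\bigr)\le\eps n .
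\]
Including the rounding and the Gaussian draws, the algorithm solves at most $Ck^3\eps^{-4}\log^7(2km/\eps)$ separable programs, where $C$ is a universal constant.
\end{theorem}
\begin{proof}
The number of programs is at most $1+T+24T^2+2K$, which has the stated order.

Condition first on the outcome of the rounding and on the index $i$. Put $d=\sqrt{2\eta}\,\xi_i/\theta$. By the definition of $\theta$,
\[
N(d)\le1,\qquad \hat x=\frac{p_i+\theta(\bar x+d)}{1+\theta}.
\]
The pairs $(\theta,d)$ and $(\theta,-d)$ have the same law. The function $\U-\U^\star$ is convex and nonnegative, so Proposition~\ref{prop:round}(a) gives
\[
\E\,\U(\hat x)\le\E\,\U(p_i)+3n\,\E\theta .
\]
Given $J$, the output is an affine image of $y_i$ with Jacobian $(1+\theta)^{-n}$. By \eqref{eq:discrete},
\[
H(\hat x)\ge H(\hat x\mid J)=H(y_i\mid J)-n\,\E\log(1+\theta)\ge H(y_i)-2\sqrt{\E(J-1)}-n\,\E\theta .
\]
Combine these two bounds, average over $i$ with Theorem~\ref{thm:free}, and then average over the rounding. By the convexity of relative entropy and the concavity of the square root,
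\begin{equation}\label{eq:four}
\KL(\Law(\hat x)\,\|\,\pi)\le\E\bigl[6\norm{W(X-x^\circ)}_1+16\,\psi(X)\bigr]+2\sqrt{\E(J-1)}+4n\,\E\theta+2\eta .
\end{equation}
Here the expectations are unconditional, and $X\sim\pi$ is independent of the rounding.

For the first term, use $h(s)\le|s|\log(1+2|s|)$ and $\log(1+28kmV)\le TV$. Proposition~\ref{prop:round}(b) and \eqref{eq:V} bound this term by
\[
\frac{22T}R\,\E\bigl[V(X)\norm{B(X-x^\circ)}_1\bigr]\le\frac{22\cdot126\cdot8\,k^{3/2}T^2n}R\le\frac{\eps n}4 .
\]
For the second term, put $g=\xi_i/R\sim\mathcal N(0,(B^\top B)^{-1})$. By Proposition~\ref{prop:round}(c), $J-1\le m\norm{Bg}\mathbf 1\{N(g)>N_0\}$. Since $\E\norm{Bg}^2=n\le km$, the Cauchy--Schwarz inequality and the choice of $T$ give
\[
\E(J-1)\le\sqrt{5m^3n2^{-T}}\le(\eps/16)^2 .
\]
The second term is thus at most $\eps/8$. Next, $\theta=3RT^{3/2}J/\sqrt K\le0.03\,\eps J$ and $\E J\le2$, so the third term is at most $\eps n/4$. Finally, $2\eta\le\eps/4$. The sum in \eqref{eq:four} is less than $\eps n$.
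\end{proof}

If $\U$ is $\sigma$-strongly convex, Talagrand's transport inequality states that $\mathcal W_2^2(\mu,\pi)\le\frac2\sigma\KL(\mu\,\|\,\pi)$ \cite{BL}. This translates the theorem into the metric used in \cite{GKMA}, with the posterior itself as the target in place of its Moreau approximation.

\begin{corollary}[\textbf{Wasserstein accuracy}]\label{cor:w2}
If in addition $\U$ is $\sigma$-strongly convex, then
\[
\frac1n\,\mathcal W_2^2\bigl(\Law(\hat x),\pi\bigr)\le\frac{2\eps}\sigma .
\]
\end{corollary}

\section{Running times and applications}\label{sec:time}
We now account for the inner solver when $k=1$, writing $A_e=a_e^\top$. Time is measured in real arithmetic. Evaluating one $f_e$ or an elementary function, rounding a number, and drawing a scalar Gaussian or uniform variable each take unit time.

\begin{assumption}[\textbf{Bounded data}]\label{ass:bounded}
For a known $G\ge2$, the potential is $\U(x)=\sum_{e=1}^mf_e(a_e^\top x)$, where
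\begin{enumerate}
\item $f_e$ is convex and $G$-Lipschitz on a known closed interval $I_e$, and is $+\infty$ elsewhere;
\item $[-1/G,1/G]\subseteq I_e\subseteq[-G,G]$, $\ 0<\norm{a_e}\le G$, and $\dom\U\subseteq[-G,G]^n$.
\end{enumerate}
\end{assumption}
This implies Assumption~\ref{ass:base}, and $G$ will enter only through $\log G$. A posterior with unbounded support can first be restricted to a box $\mathcal B$, which changes the relative entropy and $\log Z$ by $\log(1/\pi(\mathcal B))$. We call $\U$ a \emph{graph model} if every $a_e^\top x$ is a coordinate $x_v$ or a difference $x_u-x_v$.

\begin{fact}[\textbf{Fast solvers}]\label{fact:solvers}\leavevmode
\begin{enumerate}
\item \cite[Theorem~1.1 and Section~1.1]{Chen} On a graph with $\ell$ arcs and integer data bounded by $\Gamma$, exact minimum-cost flows, and shortest paths with possibly negative lengths, can be computed with high probability in time $\ell^{1+o(1)}\log^2\Gamma$.
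\item \cite{KS} For a Laplacian with $\ell$ edges, a Cholesky factorization of a constant-factor spectral approximation can be computed with probability $1-\tau$ in time $\ell\log^{O(1)}(\ell/\tau)$.
\item \cite{CLS} Consider a standard-form linear program with $\ell$ variables and independent equality constraints, whose data and feasible set are bounded by $\Gamma$. A nonnegative vector with excess cost and constraint violation at most $\delta$ can be found in expected time $O(\ell^{2.38}\log(\ell\Gamma/\delta))$.
\end{enumerate}
\end{fact}

Write $\mathcal T(m)=m^{1+o(1)}$ for graph models and $\mathcal T(m)=m^{2.38}$ in general. The next lemma is a piecewise-linear refinement in the spirit of Hochbaum and Shanthikumar \cite{HS}.

\begin{lemma}[\textbf{Inner solver}]\label{lem:inner}
Let $F(x)=\sum_eg_e(a_e^\top x)$ satisfy Assumption~\ref{ass:bounded} with an integer constant $\Gamma\ge m$. Suppose that each $g_e$ can be evaluated to any accuracy $\Gamma^{-O(1)}$ in time $\log^{O(1)}\Gamma$. Then a $1/\Gamma$-minimizer of $F$ can be found with probability $1-1/\Gamma$ in time $\mathcal T(m)\log^{O(1)}\Gamma$.
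\end{lemma}
\begin{proof}
Extend $g_e$ beyond its interval $I_e$ with slopes $\pm\Lambda$, where $\Lambda=2m\Gamma^3$. Suppose $v=\max_e\operatorname{dist}(a_e^\top x,I_e)$. Then $x/(1+\Gamma v)$ is feasible, and $a_e^\top x/(1+\Gamma v)$ is within $2\Gamma^2v$ of the projection of $a_e^\top x$ onto $I_e$. This retraction removes a penalty of at least $\Lambda v$ and adds at most $2m\Gamma^3v$. It therefore never increases the extended objective.

At a feasible point $x$, put $\tilde g_e(t)=g_e(a_e^\top x+t)-g_e(a_e^\top x)$. Let $\hat g_e$ interpolate $\tilde g_e$ linearly at the nodes $0,\pm\delta,\pm2\delta,\pm4\delta,\dots$, where $\delta=\Gamma^{-O(1)}$. As $\tilde g_e$ is affine on each side of $[-2\Gamma,2\Gamma]$, the convex function $\hat g_e$ has $O(\log\Gamma)$ pieces. It satisfies
\[
\hat g_e\ge\tilde g_e,\qquad \hat g_e(t/2)\le\tilde g_e(t)/2+\Lambda\delta .
\]
Indeed, if $|t|\ge\delta$, there is a node $b$ between $t/2$ and $t$, and convexity gives $\hat g_e(t/2)\le\frac t{2b}\tilde g_e(b)\le\frac12\tilde g_e(t)$. If $|t|<\delta$, use the Lipschitz bound.

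Let $d$ be a $\delta$-minimizer of $\sum_e\hat g_e(a_e^\top d)$. Comparing $d$ with half the step from $x$ to a minimizer of $F$ gives
\[
F(x+d)-\min F\le\tfrac12\bigl(F(x)-\min F\bigr)+(m\Lambda+1)\delta .
\]
Start from $x=0$ and retract after each step. For small enough $\delta$, we reach a feasible $1/\Gamma$-minimizer in $O(\log\Gamma)$ steps.

It remains to compute $d$. Approximate the slopes of $\hat g_e$ by nondecreasing multiples of a small $\delta'=\Gamma^{-O(1)}$, keeping the outer slopes $\pm\Lambda$. This changes $\hat g_e$ uniformly by $O(\Gamma\delta')$, and after scaling all slopes and nodes are integers of size $\Gamma^{O(1)}$.

For a graph model, add a ground vertex with value $0$, so that every linear form is a difference. The Fenchel dual of the problem for $d$ is to minimize $\sum_e\hat g_e^*(y_e)$ over circulations $y$. This is a minimum-cost flow problem with one arc for each linear piece of each $\hat g_e^*$. By complementary slackness, shortest-path potentials in the optimal residual graph give an optimal $d$. Fact~\ref{fact:solvers}(a) applies.

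In general, restrict $d$ to $[-2\Gamma,2\Gamma]^n$, which contains the comparison step used above, and introduce one bounded variable for each linear piece. This is a linear program with $O(m\log\Gamma)$ variables, and Fact~\ref{fact:solvers}(c) applies. Small constraint violations are harmless because each $\hat g_e$ is $\Lambda$-Lipschitz. In both cases, repeating the solver $O(\log\Gamma)$ times with a time limit and keeping the best $d$ gives the stated probability.
\end{proof}

\begin{theorem}[\textbf{Sampling at the cost of optimization}]\label{thm:time}
Suppose Assumption~\ref{ass:bounded} holds, and let $\eps,\tau\in(0,1]$. In time
\[
\mathcal T(m)\,\eps^{-4}\log^{O(1)}\bigl(mG/(\eps\tau)\bigr)
\]
one can generate a point whose law is within total variation distance $\tau$ of a law $\mu$ with $\KL(\mu\,\|\,\pi)\le\eps n$.
\end{theorem}
\begin{proof}
We implement Algorithm~\ref{alg:hpula}. We check that Lemma~\ref{lem:inner} applies to its nonquadratic programs, with $\Gamma$ a sufficiently large polynomial in $mG/(\eps\tau)$. This is immediate for the computation of $x^\circ$.

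In \eqref{eq:barrier}, mix any feasible point, with weight $\lambda=1/(32m^2G^2)$, with the point given by $x=0$ and $S_e=1/G$ for $e\in E$. The objective increases by at most $\lambda(2mG^2+2n)\le1/(8m)$, which is half the tolerance. We may therefore require $S_e\ge s_0:=\lambda/G$. The resulting function
\[
g_e(z)=\min_{s\ge s_0}\Bigl\{\phi_e(z,s)-\frac n{|E|}\log s\Bigr\}
\]
is finite on $I_e$ shortened by $s_0$ at both ends. It is $(2G+n/s_0)$-Lipschitz there: when $z$ moves to $z'$, replace $s$ by $\max\{s_0,s-|z-z'|\}$. Its value and a near-optimal $s$ are found by ternary search.

The matrix $W$ has at most $m+8nT$ rows, each a multiple of some $a_e^\top$ by a factor at most $1/s_0$. The points $p_i$ lie in $\dom\U$, and $\E\norm{W\xi_i}^2=n$. So, except with probability $\tau/3$, all proximal programs have polynomially bounded data. Thus all these programs are solved to the required tolerances, except with probability $2\tau/3$.

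In the general case, the Gaussian vectors are drawn exactly, using a fast inversion of $M=B^\top B$. For a graph model, $M$ is a grounded Laplacian. Use Fact~\ref{fact:solvers}(b) as a preconditioner in a fixed number $O(\log\Gamma)$ of Richardson iterations. With probability $1-1/\Gamma$, this defines a \emph{linear} operator $L$ with $\norm{M^{1/2}LM^{1/2}-I}\le1/\Gamma$. For a standard Gaussian $\xi$, the vector $LB^\top\xi$ is then Gaussian, and its law is within total variation distance $O(\sqrt n/\Gamma)$ of $\mathcal N(0,M^{-1})$. Summed over all draws, these errors are at most $\tau/3$.

The implementation can therefore be coupled with a valid run of Algorithm~\ref{alg:hpula} so that they agree with probability $1-\tau$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

Accuracy per coordinate is also enough for thermodynamic integration \cite{GM}. The reason is that the integration only needs to avoid events of exponentially small probability, and these are controlled by \eqref{eq:event}.

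\begin{theorem}[\textbf{Integration at the cost of optimization}]\label{thm:logZ}
Suppose Assumption~\ref{ass:bounded} holds, and let $\eps\in(0,1]$. With probability at least $3/4$, one can compute $\log Z$ within an additive error $\eps n$ in time $\mathcal T(m)\bigl(\log(mG)/\eps\bigr)^{O(1)}$.
\end{theorem}
\begin{proof}
The potential is $mG^2$-Lipschitz on its domain, which contains the ball of radius $G^{-2}$ about $0$. Contracting $x^\circ$ slightly toward $0$ gives a point $x_0$ with $\U(x_0)\le\U^\star+n$, such that a ball of radius $(mG)^{-O(1)}$ about $x_0$ lies in $\dom\U$. Define
\[
w(x)=\tfrac12\norm{x-x_0}^2,\qquad F(\beta)=-\log\int\exp(-\U-\beta w),\qquad\pi_\beta\propto\exp(-\U-\beta w).
\]
For $\beta_0=\eps/(2nG^2)$ we have $0\le F(\beta_0)-F(0)\le\eps$. With $\xi\sim\mathcal N(0,I)$, we also have
\[
F(\beta)=\U(x_0)+\frac n2\log\frac\beta{2\pi}-\log\E\exp\bigl(\U(x_0)-\U(x_0+\xi/\sqrt\beta)\bigr).
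\]
By the Lipschitz bound and the interior ball, the last term is at most $\eps$ in absolute value for all $\beta\ge\beta_*$, where $\beta_*=(mG/\eps)^{O(1)}\ge1$. It thus suffices to estimate $F(\beta)-F(\beta_0)$ for one such $\beta$.

Put $L=\log(\beta_*/\beta_0)$, $a=\eps/L$, $\ell=\lceil2L/a\rceil$ and $\beta_j=(1+a)^j\beta_0$. Then $\beta_*\le\beta_\ell\le(mG/\eps)^{O(1)}$. Let $F_j=F(\beta_{j+1})-F(\beta_j)$. Applying \eqref{eq:V} to $\U+\beta w$ gives $\E_{\pi_\beta}(\U+\beta w)\le\U(x_0)+2n$, so $\beta\,\E_{\pi_\beta}w\le3n$. By Jensen's inequality, $0\le F_j\le3an$.

For $1\le j\le\ell$, let $Y_j$ be the average of $a\beta_jw$ over $r=\lceil40\ell/a^2\rceil$ independent samples. For exact samples from $\pi_{\beta_j}$,
\[
\E\exp(-rY_j)=\exp(-rF_j),\qquad\E\exp\bigl(rY_j/(1+a)\bigr)=\exp(rF_{j-1}).
\]
With $s=a^2n$, Markov's inequality shows that
\begin{equation}\label{eq:sandwich}
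F_j-s\le Y_j\le(1+a)(F_{j-1}+s)
\end{equation}
fails with probability at most $2\exp(-rs)$. Suppose instead that each sample has relative entropy at most $s/(40\ell)$ with respect to $\pi_{\beta_j}$. Apply \eqref{eq:event} to the product laws. Since $rs\ge40\ell$, the failure probability is at most
\[
\frac{rs/(40\ell)+\log2}{rs-\log2}\le\frac1{10\ell}.
\]
Adding $\beta_jw$ adds $n$ terms that each depend on one coordinate. This preserves the graph structure, and it preserves Assumption~\ref{ass:bounded} with a polynomially larger $G$. Theorem~\ref{thm:time}, with accuracy $a^2/(40\ell)$ and $\tau=1/(10r\ell)$, therefore supplies the samples.

With probability at least $4/5$, \eqref{eq:sandwich} holds for every $j$. Summing over $j$ gives
\[
\Bigl|\sum_{j=1}^\ell Y_j-\bigl(F(\beta_\ell)-F(\beta_0)\bigr)\Bigr|=O(an+\ell a^2n)=O(\eps n).
\]
Since $\log Z=-F(0)$, dividing $\eps$ by a universal constant proves the theorem.
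\end{proof}

\begin{corollary}[\textbf{Three applications}]\label{cor:apps}
Let $\eps\in(0,1]$.
\begin{enumerate}
\item Let $\U(x)=\sum_vf_v(x_v)+\sum_{uv}\lambda_{uv}|x_u-x_v|$ on $[-1,1]^n$, for any graph with $m$ edges. Suppose that each $f_v$ is convex and $G$-Lipschitz and that $0\le\lambda_{uv}\le G$, where $G\ge2$. Then the sample of Theorem~\ref{thm:time}, with $\tau=(m+n)^{-10}$, and the estimate of Theorem~\ref{thm:logZ} can be computed in time $(m+n)^{1+o(1)}((\log 2G)/\eps)^{O(1)}$.
\item Let a poset on $n$ elements be given by an acyclic graph with $m$ arcs. Its number of linear extensions can be approximated within a factor $\exp(\eps n)$, with probability $3/4$, in time $(m+n)^{1+o(1)}\eps^{-O(1)}$.
\item Let a polytope in $\R^n$ be given by $m$ inequalities, and let it lie between the balls of radii $1/G$ and $G$ about the origin. Its volume can be approximated within a factor $\exp(\eps n)$, with probability $3/4$, in time $m^{2.38}(\log(mG)/\eps)^{O(1)}$.
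\end{enumerate}
\end{corollary}
\begin{proof}
The potential in (a) is a graph model satisfying Assumption~\ref{ass:bounded}. For (b), the number of linear extensions is $n!$ times the volume of $\{x\in[0,1]^n:x_u\le x_v\text{ for every arc }uv\}$ \cite{Stanley}. A topological order gives a point at which every slack is at least $1/(n+1)$. After moving the origin there, the indicator of this set is a graph model with $G=n+1$. For (c), write the inequalities as $a_e^\top x\le b_e$ with unit $a_e$, and let $f_e$ be the indicator of $[-G,\min\{b_e,G\}]$.
\end{proof}

Since the dependence on $1/\eps$ is polynomial, the bounds in (a) and (b) remain almost linear when $\eps=n^{-o(1)}$. The error per coordinate can therefore tend to zero as the model grows.

\section{Discussion}\label{sec:discussion}
Passing the whole potential to an inexact inner solver, as proposed in \cite{GKMA}, can remove conditioning from the iteration count and leave only logarithms of the problem size. Three changes to iPULA achieve this: the metric is built from barrier programs, the proximal term grows almost linearly, and the last iterate is contracted toward a center. All subproblems keep the linear structure of the potential, so fast solvers for that structure become fast samplers.

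The result has clear limits. Relative entropy $\eps n$ controls averages over many coordinates, as in Corollary~\ref{cor:w2}. It does not control the total variation distance or the law of one prescribed coordinate. Taking $\eps$ of order $1/n$ does control them, but then Theorem~\ref{thm:main} needs $\widetilde O(n^4)$ programs, which is slower than \cite{GSTY} on polytopes. The factor $k^3$ also makes the bound polynomial for a potential with no composite structure. Finally, the running times are asymptotic statements in real arithmetic, the constants are large, and we make no claim about practical performance. We do not know whether the exponent $4$ can be reduced to one that improves on existing samplers in total variation distance.

\begin{thebibliography}{99}\small
\bibitem{AC} K.~Ahn and S.~Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. \emph{NeurIPS}, 2021.
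\bibitem{BR} A.~Barvinok and M.~Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.
\bibitem{Bernton} E.~Bernton. Langevin Monte Carlo and JKO splitting. \emph{COLT}, 2018.
\bibitem{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.
\bibitem{Brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.
\bibitem{BD} R.~Bubley and M.~Dyer. Faster random generation of linear extensions. \emph{Discrete Math.}, 201, 1999.
\bibitem{Chen} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022. arXiv:2203.00671.
\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
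\bibitem{CLS} M.~B. Cohen, Y.~T. Lee and Z.~Song. Solving linear programs in the current matrix multiplication time. \emph{J. ACM}, 68, 2021.
\bibitem{DMM} A.~Durmus, S.~Majewski and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{DMP} A.~Durmus, \'E.~Moulines and M.~Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. \emph{SIAM J. Imaging Sci.}, 11, 2018.
\bibitem{EKS} M.~J. Ehrhardt, L.~Kuger and C.-B. Sch\"onlieb. Proximal Langevin sampling with inexact proximal mapping. \emph{SIAM J. Imaging Sci.}, 17, 2024.
\bibitem{GM} A.~Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statist. Sci.}, 13, 1998.
\bibitem{GKMA} S.~Ghaderi, A.~Kabgani, Y.~Moreau and M.~Ahookhosh. Speeding up nonsmooth Bayesian MCMC sampling via inexact proximal unadjusted Langevin algorithm. arXiv:2605.17306, 2026.
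\bibitem{GHS} U.~Ghai, E.~Hazan and Y.~Singer. Exponentiated gradient meets gradient descent. \emph{ALT}, 2020.
\bibitem{GSTY} A.~Gu, B.~Shi, K.~Tian and H.~Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.
\bibitem{HS} D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 37, 1990.
\bibitem{KK} J.~Kahn and J.~H. Kim. Entropy and sorting. \emph{J. Comput. System Sci.}, 51, 1995.
\bibitem{KN} R.~Kannan and H.~Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.}, 37, 2012.
\bibitem{KS} R.~Kyng and S.~Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. \emph{FOCS}, 2016.
\bibitem{LauLiu} T.~T.-K. Lau and H.~Liu. Bregman proximal Langevin Monte Carlo via Bregman--Moreau envelopes. \emph{ICML}, 2022.
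\bibitem{Lehec} J.~Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. \emph{Ann. Appl. Probab.}, 33, 2023.
\bibitem{LiuChewi} L.~Liu and S.~Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.
\bibitem{McCann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
\bibitem{OpenAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, \url{https://github.com/openai/math}, 2026.
\bibitem{Pereyra} M.~Pereyra. Proximal Markov chain Monte Carlo algorithms. \emph{Stat. Comput.}, 26, 2016.
\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{SR} A.~Salim and P.~Richt\'arik. Primal dual interpretation of the proximal stochastic gradient Langevin algorithm. \emph{NeurIPS}, 2020.
\bibitem{Stanley} R.~P. Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.}, 1, 1986.
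\bibitem{XinZhang} Y.~Xin and Z.~Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193, 2026.
\end{thebibliography}

\end{document}
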